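\documentclass{article}
\usepackage[height=9in,width=6.2in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,bm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathbb{V}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\m}{\bm{\mu}}
\newcommand{\e}{\bm{e}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\U}{\bm{U}}
\newcommand{\W}{\bm{W}}
\newcommand{\N}{\bm{N}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\half}{\tfrac12}
\newcommand{\av}[1]{\bigl\langle #1\bigr\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Diametrical Clustering with Orthonormal Centroids:\\
No Spurious Population Maxima for\\ Orthogonal Bipolar Watson Mixtures}
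\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diametrical clustering is the hard-assignment limit of EM for mixtures of
Watson distributions. Like K-means, it can be biased and can have spurious
local optima, even with unlimited data. We show that for bipolar mixtures
with orthogonal axes, both defects disappear when the centroids are kept
orthonormal: the only local maxima of the population objective are the true
axes, and every other critical point has a direction of positive curvature.
This holds for any number $K$ of components, in any dimension $p\ge K$, and
for all positive weights and concentrations, which may be unequal and
arbitrarily small or large. If $p\ge2K-1$, a projection computed from the
scatter matrix extends the result to all linearly independent axes. In both
settings a modified diametrical iteration, run on the population, converges
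to the true axes from almost every start. Run on a sample from one random
start, it is consistent. The proofs rest on two matching curvature bounds for
the expected largest squared coordinate of a Gaussian vector.
\end{abstract}

\section{Introduction}
A clustering algorithm is easy to stop and hard to trust. Alternating
procedures such as EM and K-means improve their objective at every step, but
where they end depends on where they began. More data need not help, since the
population objective itself may have spurious local optima. With hard
assignments, even its global optimum may be in the wrong place.

For axial data, where $\x$ and $-\x$ are the same observation, the standard
model is a mixture of Watson distributions. \citet{sk} gave accurate closed-form
bounds for its concentration estimates. They also identified the diametrical
clustering algorithm of \citet{dmr} as a limiting case of EM for this model.
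The M-step is thus well understood. Our question is whether an iteration of this kind
finds the axes that generated the data.

In its original form it need not (Proposition~\ref{prop:fail}). The picture
changes when the centroids are constrained to be orthonormal. Consider a
mixture of $K\ge2$ Watson distributions in $\reals^p$, with $K$ known and with
arbitrary positive weights and positive concentrations. Assume one of the
following:
\begin{description}
\item[(O)] the axes are orthonormal;
\item[(L)] the axes are linearly independent and $p\ge2K-1$.
\end{description}
We prove three things. (i) Under (O), the population objective of diametrical
clustering has no spurious local maxima among orthonormal frames, and its
maximisers are exactly the true axes (Theorem~\ref{thm:main}). (ii) Under (L),
the same holds after a projection determined by the scatter matrix
(Theorem~\ref{thm:oblique}). (iii) In either case, the algorithm with a modified M-step
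converges to the truth from almost every start on the population, and is
consistent on samples from a fixed mixture (Theorem~\ref{thm:conv}). None of
these results requires the clusters to be well separated.

\subsection{Related Work}
\citet{srebro} asked whether the population likelihood of a Gaussian mixture
can have spurious local maxima. For two balanced components EM converges
globally~\citep{xhm,dtz}, but spurious maxima appear with three
components~\citep{jzbwj}. The population K-means objective has them
too~\citep{qzc}. Guarantees for general $K$ typically assume separated
components, together with a good start~\citep{luzhou} or surplus
components~\citep{zxfd}. We know of no earlier theorem that excludes spurious
optima of a nearest-centroid objective for every $K$ and at every noise level.

Orthonormal centroids are familiar from the rounding step of spectral
clustering~\citep{yushi,zp}. \citet{vbr} characterise the local maxima of
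contrast functions that recover such a basis one vector at a time. For a whole
basis, \citet{zhai} proposed maximising the entrywise $\ell_4$ norm over the
orthogonal group. The closest result to ours is that of \citet{djin}, who proved
that this norm has no local maxima other than signed permutations.

From the last paper we borrow the idea of escaping a critical point along a
rank-two rotation attached to a large entry. The $\ell_4$ criterion is a
polynomial and a sum over entries, whereas the maximum in a clustering
objective couples all the centroids. Our main work is to bound the curvature of
this coupled objective. The bounds also supply a rule for choosing the entry
when weights and concentrations differ.

Our projection is a variant of the whitening used in moment methods~\citep{hk}.
Such methods already estimate linearly independent means consistently; what is
new here concerns the clustering objective itself. Our M-step is a generalised
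power step~\citep{jnrs}. The passage from critical points to iterates follows
\citet{ama} and \citet{lee}.

\section{Background}
The Watson distribution $W_p(\m,\kappa)$ has density proportional to
$e^{\kappa(\m^T\x)^2}$ on the unit sphere of $\reals^p$~\citep{mj}. It is
\emph{bipolar} if $\kappa>0$. We write $(a)_n$ for the rising factorial, and
\[
M(a,c,\kappa)=\sum_{n\ge0}\frac{(a)_n}{(c)_n}\frac{\kappa^n}{n!},\qquad
g(a,c;\kappa)=\frac{M'(a,c,\kappa)}{M(a,c,\kappa)}
\]
for Kummer's function and the Kummer ratio. For $c>a>0$, the ratio is the mean of the density
proportional to $t^{a-1}(1-t)^{c-a-1}e^{\kappa t}$ on $(0,1)$. It increases
strictly with $\kappa$~\citep[Theorem~3.1]{sk}. In particular,
$\E(\m^T\x)^2=g(\half,\tfrac p2;\kappa)>1/p$ in the bipolar case.

Throughout, the data follow the mixture
\begin{equation}\label{eq:model}
\x\sim\sum\nolimits_{k=1}^K\pi_kW_p(\m_k,\kappa_k),\qquad
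K\ge2,\quad\pi_k>0,\quad\kappa_k>0,
\end{equation}
and $\N=[\m_1,\dots,\m_K]$ is the matrix of axes.

\subsection{Diametrical clustering}
Given unit centroids $\U=[\uu_1,\dots,\uu_K]$, diametrical clustering sends each point
to the centroid maximising $(\uu_j^T\x)^2$. It then replaces $\uu_j$ by
$\bm A_j\uu_j/\|\bm A_j\uu_j\|$, where $\bm A_j$ is the scatter matrix of
cluster $j$. The quantity it increases is the \emph{homogeneity}, whose
population version is
\begin{equation}\label{eq:H}
H(\U)=\E\max_{1\le j\le K}(\uu_j^T\x)^2 .
\end{equation}
Two things can go wrong, already on the circle (see Appendix~\ref{app:circle}).

\begin{proposition}\label{prop:fail}
Let $p=K=2$ and $\kappa_1=\kappa_2=\kappa$, and let $H$ range over all pairs of
unit vectors.
\begin{enumerate}
\item If $\m_1\perp\m_2$ and $0.9\le\pi_1<1$, then for all large $\kappa$, $H$ has a
strict local maximum that is not global.
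\item If $\pi_1=\pi_2$ and $0<|\m_1^T\m_2|<1$, then for every $\kappa>0$ the
true pair is not a critical point.
\end{enumerate}
\end{proposition}

So orthogonality of the true axes does not suffice; it has to be imposed on the
centroids. Let $\St_{q,K}$ be the manifold of $q\times K$ matrices with
orthonormal columns, which we call \emph{frames}. We study the problem
\[
\boxed{\ \text{maximise }H(\U)\text{ subject to }\U\in\St_{p,K}.\ }
\]
A \emph{copy} of a frame is obtained by permuting its columns and changing
their signs. We call a smooth function on $\St_{q,K}$ \emph{benign with frame
$\bm R$} if
\begin{itemize}
\item its global maximisers are the copies of $\bm R$, and its Riemannian
Hessian is negative definite there;
\item at every other critical point, its Riemannian Hessian has a positive
eigenvalue.
\end{itemize}

\section{Maximising homogeneity over frames}
We first replace Watson noise by Gaussian noise. We then state two curvature
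bounds, whose proofs are in the appendix, and deduce the main theorems from
them.

\subsection{Reduction to a Gaussian problem}
Below, $\bm\eta$ denotes a standard normal vector of the appropriate dimension.
The following lemma is a short calculation with the classical projected normal
density.

\begin{lemma}\label{lem:rep}
Let $\x\sim W_p(\m,\kappa)$ with $\kappa>0$. There is a nonzero finite positive measure
$\nu$ on $(0,\sqrt{2\kappa}\,]$ such that
$\E f(\x)=\int\E f(\xi\m+\bm\eta)\,\nu(d\xi)$
for every continuous even function $f$ that is homogeneous of degree two.
\end{lemma}
\begin{proof}
Put $t=\m^T\x$. In polar coordinates, $e^{\xi^2/2}\,\E f(\xi\m+\bm\eta)$ is a
constant times the integral of $f(\x)$ over the sphere against
\[
\int_0^\infty R^{p+1}e^{-R^2/2}\cosh(R\xi t)\,dR
=2^{p/2}\,\Gamma(\tfrac p2+1)\,M(\tfrac p2+1,\half,\half\xi^2t^2).
\]
Let $\xi^2=2\kappa B$ with $B\sim\mathrm{Beta}(\half,\tfrac{p+1}2)$. Since
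$\E B^n=(\half)_n/(\tfrac p2+1)_n$, the Kummer function on the right has mean
$e^{\kappa t^2}$. Take $\nu$ to be a suitable multiple of $e^{\xi^2/2}$ times
the law of $\xi$.
\end{proof}

For $\bm m\in\reals^K$ define
\[
\Psi(\bm m)=\half\,\E\max_{1\le j\le K}(m_j+\eta_j)^2 .
\]
This function is analytic, and invariant under permutations and sign changes of
the coordinates. If $\U$ is a frame, then $\U^T\bm\eta$ is again standard normal.
Absorbing the factors $2\pi_k$ into the measures, we obtain
\begin{equation}\label{eq:form}
H(\U)=\sum_{k=1}^K\Psi_k(\U^T\m_k),\qquad
\Psi_k(\vv)=\int\Psi(\xi\vv)\,\nu_k(d\xi).
\end{equation}
We shall use only that each $\nu_k$ is a nonzero finite positive measure on a bounded
subset of $(0,\infty)$. Call such measures \emph{admissible}.

\subsection{Bounds on the curvature of $\Psi$}
Write $\Psi''[\y]=\y^T(\nabla^2\Psi)\y$. Since $\Psi$ is even in each coordinate,
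$\partial_i\Psi(\bm m)=m_i\gamma_i(\bm m)$ for a smooth function $\gamma_i$.

\begin{theorem}[Curvature bounds]\label{thm:curv}
The matrix $\nabla^2\Psi$ is positive definite everywhere. Moreover, there are
continuous functions $\Theta$ and $\sigma$ on $\reals^K$, with $\sigma>0$ off the origin,
such that the following hold at every $\bm m=\xi\vv$ with $\xi>0$ and
$\|\vv\|=1$.
\begin{enumerate}
\item For every index $i$ and every unit vector $\y\perp\vv$,
\begin{equation}\label{eq:loss}
\Psi''[\y]-\gamma_i\ \ge\ -(1-y_i^2)\,\Theta .
\end{equation}
\item If $|v_j|=\max_i|v_i|$, then
\begin{equation}\label{eq:gain}
\Psi''[\e_j-v_j\vv]-\sum\nolimits_{i\ne j}\gamma_iv_i^2\ \ge\
(1-v_j^2)^2\,(\Theta+\sigma).
\end{equation}
\item If $\vv=\e_k$, then $\nabla^2\Psi$ is diagonal, and
$0<\partial_i^2\Psi=\gamma_i<\gamma_k$ for $i\ne k$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:curv}.
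\end{proof}

When we turn a centroid towards one axis, the other centroids must give way.
Inequality~\eqref{eq:gain} bounds from below what a component gains when it is
favoured. Inequality~\eqref{eq:loss} bounds from above what it loses when
another component is favoured. The same $\Theta$ appears in both, so it pays to
favour the component whose $\Theta$ is largest.

\subsection{Orthogonal axes}
\begin{theorem}[No spurious maxima]\label{thm:main}
For the mixture~\eqref{eq:model} under {\rm(O)}, the homogeneity $H$ is benign
on $\St_{p,K}$ with frame $\N$. The same holds for every function of the
form~\eqref{eq:form} with orthonormal $\m_k$ and admissible $\nu_k$.
\end{theorem}
\begin{proof}
Let $\U$ be a critical point and put $\bm B=\U^T\N=[\vv_1,\dots,\vv_K]$. Let
$\gamma_{ki}$, $\Theta_k$ and $\sigma_k$ be the integrals of
$\gamma_i(\xi\vv_k)$, $\Theta(\xi\vv_k)$ and $\sigma(\xi\vv_k)$ against
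$\xi^2\nu_k(d\xi)$. Then $\partial_i\Psi_k(\vv_k)=\gamma_{ki}v_{ki}$, and
Theorem~\ref{thm:curv} holds for $\Psi_k$ with these quantities. At a critical
point, the Hessian can be read off from the second derivative along any smooth
curve. We distinguish three cases.

\emph{Case i: $\bm B$ is not orthogonal.} Then $\bm B$ has a singular value
$\cos\alpha<1$, with unit singular vectors satisfying $\bm{Ba}=\bm b\cos\alpha$ and
$\bm B^T\bm b=\bm a\cos\alpha$. Write $\N\bm a=\U\bm b\cos\alpha+\bm w\sin\alpha$.
Here $\bm w$ is a unit vector with $\U^T\bm w=0$ and $\N^T\bm w=\bm a\sin\alpha$.
The frames
\[
\U(t)=\U+\bigl((\cos t-1)\U\bm b+\bm w\sin t\bigr)\bm b^T
\]
satisfy $\U(t)^T\N=\bm B+(\cos(\alpha-t)-\cos\alpha)\bm{ba}^T$. Hence
$H(\U(t))=\varphi(\cos(\alpha-t))$ for a function $\varphi$ with
$\varphi''=\sum_ka_k^2\Psi_k''[\bm b]>0$. Criticality gives
$\varphi'(\cos\alpha)=0$. So the second derivative at $t=0$ is
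$\varphi''\sin^2\alpha>0$.

\emph{Case ii: $\bm B$ is orthogonal, but not a signed permutation.} Among the
columns that are not signed coordinate vectors, choose $\y=\vv_l$ with
$\Theta_l$ largest. Choose $j$ with $|y_j|$ largest, and put
\[
\epsilon=1-y_j^2=\sum\nolimits_{k\ne l}v_{kj}^2>0,\qquad
\Om=\e_j\y^T-\y\e_j^T .
\]
Direct calculation gives
\begin{align*}
\Om\y&=\e_j-y_j\y,&(\Om^2+y_j\Om)\y&=y_j\e_j-\y,\\
\Om\vv_k&=-v_{kj}\y,&(\Om^2+y_j\Om)\vv_k&=-v_{kj}\e_j\qquad(k\ne l).
\end{align*}
Let $\ell(t)=H(\U e^{-t\Om})=\sum_k\Psi_k(e^{t\Om}\vv_k)$. By~\eqref{eq:gain}
and~\eqref{eq:loss},
\begin{align*}
\ell''(0)+y_j\ell'(0)
&=\Psi_l''[\e_j-y_j\y]-\sum_{i\ne j}\gamma_{li}y_i^2
 +\sum_{k\ne l}v_{kj}^2\bigl(\Psi_k''[\y]-\gamma_{kj}\bigr)\\
&\ge\epsilon^2\sigma_l+\epsilon\sum_{k\ne l}v_{kj}^2(\Theta_l-\Theta_k).
\end{align*}
If $\vv_k=\pm\e_i$, then $y_i=0$, so $i\ne j$ and $v_{kj}=0$. For every other $k$
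we have $\Theta_k\le\Theta_l$. Since $\ell'(0)=0$, it follows that
$\ell''(0)\ge\epsilon^2\sigma_l>0$.

\emph{Case iii: $\bm B$ is a signed permutation.} Then $\U$ is a copy of $\N$. All
copies have the same value, and by the first two cases the maximum is attained
nowhere else. So they are the global maximisers. Along a curve of frames through
$\N$ we have $\dot\uu_i^T\m_k=-\m_i^T\dot\uu_k$ and
$\ddot\uu_k^T\m_k=-\|\dot\uu_k\|^2$. By part~3 of Theorem~\ref{thm:curv}, the
second derivative is
\[
\sum\nolimits_k\Bigl(\sum\nolimits_{i\ne k}\gamma_{ki}(\m_i^T\dot\uu_k)^2
-\gamma_{kk}\|\dot\uu_k\|^2\Bigr),
\]
which is negative unless $\dot\U=0$.
\end{proof}

\subsection{Oblique axes}
Whitening makes linearly independent axes orthogonal, but it destroys the
isotropy of the noise. In high dimensions we can keep both properties, by
borrowing noise from directions that carry no signal.

Assume (L), and put $r_k=g(\half,\tfrac p2;\kappa_k)$. The scatter matrix is
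\[
\bm S=\E\,\x\x^T=\Bigl(\sum\nolimits_k\pi_k\frac{1-r_k}{p-1}\Bigr)\bm I
+\N\bm\Lambda\N^T,\qquad
\bm\Lambda=\diag\Bigl(\pi_k\frac{pr_k-1}{p-1}\Bigr)\succ0 .
\]
Its eigenvalues therefore satisfy
$\lambda_1\ge\dots\ge\lambda_K>\lambda_{K+1}=\dots=\lambda_p$. Let
$\bm s_1,\dots,\bm s_p$ be any corresponding orthonormal eigenbasis. Define a
frame $\W=[\bm w_1,\dots,\bm w_K]$ by
\begin{equation}\label{eq:W}
c_j=\sqrt{\frac{\lambda_K-\lambda_p}{\lambda_j-\lambda_p}},\qquad
\bm w_j=c_j\bm s_j+\sqrt{1-c_j^2}\;\bm s_{K+j}\quad(j<K),\qquad
\bm w_K=\bm s_K .
\end{equation}
Put $\bm V=[\bm s_1,\dots,\bm s_K]$ and $\bm C=\diag(c_1,\dots,c_K)$, where $c_K=1$.

\begin{theorem}[Oblique axes]\label{thm:oblique}
For the mixture~\eqref{eq:model} under {\rm(L)}, the function $\U\mapsto H(\W\U)$
is benign on $\St_{K,K}$. Its frame $\bm R$ can be chosen so that
$\bm{VC}^{-1}\bm R\e_k$ is a positive multiple of $\m_k$ for each $k$.
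\end{theorem}
\begin{proof}
Let $\bm D=\diag(\lambda_j-\lambda_p)_{j\le K}$. Since
$\N\bm\Lambda\N^T=\bm{VDV}^T$, the matrix
$\bm R=\bm D^{-1/2}\bm V^T\N\bm\Lambda^{1/2}$ is orthogonal. The axes lie in the
range of $\bm V$, so
\[
\W^T\m_k=\bm{CV}^T\m_k=b_k\bm R\e_k,\qquad
b_k=\sqrt{(\lambda_K-\lambda_p)/\Lambda_{kk}}>0 .
\]
Thus $\m_k=b_k\bm{VC}^{-1}\bm R\e_k$. As $\W\U$ is a frame, \eqref{eq:form}
gives $H(\W\U)=\sum_k\Psi_k(b_k\U^T\bm R\e_k)$. After rescaling $\nu_k$ by $b_k$,
this has the form~\eqref{eq:form} with the orthonormal axes $\bm R\e_k$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

\section{Application to Mixture Modelling and Clustering}
These theorems suggest Algorithm~1. Its E-step is that of diametrical
clustering. Its M-step adds a shift and then normalises the centroids jointly.
It uses neither the weights nor the concentrations.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}\small
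\textbf{Algorithm 1: Diametrical clustering over frames}\\
\textbf{Input:} unit vectors $\x_1,\dots,\x_n$, and $K$.
\begin{enumerate}
\item Diagonalise $n^{-1}\sum_i\x_i\x_i^T$, with largest eigenvalue $\lambda_1$.
Under (O), set $q=p$ and $\W=\bm I$. Under (L), set $q=K$ and compute $\W$ from~\eqref{eq:W}.
Put $\y_i=\W^T\x_i$, without renormalising.
\item Draw $\U$ uniformly from $\St_{q,K}$, and repeat the following two steps.\\
\emph{E-step:} put $i$ in ${\cal X}_j$ for the first $j$ that maximises
$(\uu_j^T\y_i)^2$.\\
\emph{M-step:} with $\bm A_j=n^{-1}\sum_{i\in{\cal X}_j}\y_i\y_i^T$, set
\[
\bm Y=[\bm A_1\uu_1,\dots,\bm A_K\uu_K]+2\lambda_1\U,\qquad
\U\gets\bm Y(\bm Y^T\bm Y)^{-1/2}.
\]
\item Return $\hat\m_j=\uu_j$ under (O), or the normalised vectors
$\hat\m_j\propto\bm{VC}^{-1}\uu_j$ under (L).
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Global convergence}
The \emph{population version} of the algorithm replaces sample averages by
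expectations.

\begin{theorem}\label{thm:conv}
Fix a mixture~\eqref{eq:model} that satisfies {\rm(O)} or {\rm(L)}.
\begin{enumerate}
\item From almost every initial frame, the output of the population version
converges to the true axes, up to order and signs. The convergence is
eventually geometric.
\item Run the algorithm on $n$ independent observations for $t_n$ iterations,
where $t_n\to\infty$. Then its output converges in probability to the true
axes, up to order and signs, as $n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
This is deduced from Theorems~\ref{thm:main} and~\ref{thm:oblique} in
Appendix~\ref{app:conv}.
\end{proof}

\paragraph{Note: Gaussian mixtures.} Consider the mixture
$\sum_k\pi_kN(a_k\m_k,s_k^2\bm I)$, with unit vectors $\m_k$ and $a_k,s_k>0$. It satisfies~\eqref{eq:form}
with $\nu_k$ a point mass at $a_k/s_k$. Its scatter matrix is a multiple of
$\bm I$ plus $\N\diag(\pi_ka_k^2)\N^T$. So Theorems~\ref{thm:main},
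\ref{thm:oblique} and~\ref{thm:conv} hold, with the same proofs, for spherical
Gaussian mixtures with unequal variances whose mean directions satisfy (O) or (L).

\subsection{Weights and concentrations}
When clusters overlap, fitting a Watson distribution to each one separately is
biased in general. But once the axes are known, the other parameters follow from $K$
scalar equations.

Suppose that the axes are linearly independent and $p>K$. Let $\bm a_k$ be a unit vector in their span that is orthogonal to
every $\m_l$ with $l\ne k$. Let $\bm n$ be a unit vector orthogonal to all the axes. Put
\[
\zeta_{ks}=\frac{\E\,\mathrm{Re}\,(\bm a_k^T\x+\mathrm i\,\bm n^T\x)^{2s}}
{(\bm a_k^T\m_k)^{2s}},\qquad s=1,2 .
\]

\begin{proposition}\label{prop:kappa}
Under these assumptions,
\begin{equation}\label{eq:kappa}
g(\tfrac32,\tfrac p2+2;\kappa_k)=\frac{3+(p+1)\zeta_{k2}/\zeta_{k1}}{p+4},
\qquad
\pi_k=\frac{(p-1)\zeta_{k1}}{p\,g(\half,\frac p2;\kappa_k)-1}.
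\end{equation}
\end{proposition}
\begin{proof}
The polynomial in the numerator of $\zeta_{ks}$ is harmonic, and it vanishes at $\m_l$ for
$l\ne k$. By the Funk--Hecke formula, $\zeta_{ks}=\pi_k\E_kQ_s(t)$. Here $\E_k$ refers
to component $k$, $t=(\m_k^T\x)^2$, and $Q_s$ is the zonal harmonic of degree
$2s$ with $Q_s(1)=1$. With $b=(p-1)/2$, Rodrigues' formula reads
\[
Q_s(t)\,t^{-1/2}(1-t)^{b-1}
=\frac{(-1)^s}{(b)_s}\frac{d^s}{dt^s}\bigl[t^{s-1/2}(1-t)^{b+s-1}\bigr].
\]
Integrating by parts gives
$\E_kQ_s=\kappa_k^s\,\E_k[t^s(1-t)^s]/(b)_s$. One more integration by parts,
against $t^{1/2}(1-t)^be^{\kappa_kt}$, gives
\[
(b+1)\,\zeta_{k2}/\zeta_{k1}=(b+\tfrac52)\,g(\tfrac32,\tfrac p2+2;\kappa_k)-\tfrac32 .
\]
This is the first identity. The second follows from $Q_1(t)=(pt-1)/(p-1)$.
\end{proof}

The first equation in~\eqref{eq:kappa} is the one studied by \citet{sk}, with
$(a,c)=(\frac32,\frac p2+2)$. Its root is unique and depends continuously on the right-hand side, and their
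closed-form bounds bracket it. Insert the output of Algorithm~1 and sample
moments, and solve. Under (L), or under (O) with $p>K$, this estimates every
parameter of the mixture consistently from one random start.

\section{Conclusions}
For bipolar Watson mixtures with orthogonal axes, orthonormal centroids remove
both the bias and the spurious population maxima of diametrical clustering.
This holds for every number of components and every noise level. When $p\ge2K-1$, a
projection extends the result to linearly independent axes.

We have not bounded the number of iterations or observations needed for a
given accuracy, and we do not claim that the sample objective is free of
spurious maxima. We leave open the corresponding questions for the full mixture
likelihood and for components with $\kappa<0$.

\appendix
\section{Mathematical Details}
The derivatives of $\Psi$ can be expressed through one ratio attached to the folded normal
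distribution. We study this ratio first and then prove the curvature bounds. The
convergence proof and the two examples follow.

\subsection{The folded normal ratio}
Let $\phi$ be the standard normal density. For $\tau>0$ and $m\ge0$ put
\[
F=\Pr(|m+\eta|\le\tau),\qquad z=\tau m,\qquad
\theta=\frac{\tanh z}{z},\qquad\rho=\frac{\partial_\tau F}{F},\qquad
h=\tau\rho\theta .
\]
A subscript $0$ denotes the value at $m=0$, where $\theta=1$. We have
\begin{equation}\label{eq:basic}
\rho F=2\phi(\tau)e^{-m^2/2}\cosh z,\qquad
hF=2\phi(\tau)e^{-m^2/2}\,\frac{\sinh z}{m},\qquad
\partial_mF=-mhF .
\end{equation}
With $w(t)=(\tau^2-t^2)/2$, it follows that
\begin{equation}\label{eq:avg}
\frac1h=\frac{\int_0^\tau e^{w(t)}\cosh(mt)\,dt}{\int_0^\tau\cosh(mt)\,dt},
\qquad
\frac1\rho=\int_0^\tau e^{w(t)}\,\frac{\cosh(mt)}{\cosh(m\tau)}\,dt .
\end{equation}
For $m'>m$, the ratio $\cosh(m't)/\cosh(mt)$ increases with $t$. Hence $\rho$ and $h$
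increase strictly with $m$. Also $0<h<1$ and $h_0/h\ge z/\sinh z$.

\begin{lemma}\label{lem:hyp}
For $z>0$, let $A=(z\coth z-1)/2$. Then
\[
\Bigl(\frac{\sinh z-z}{\cosh z}\Bigr)^2\le\frac65(1-\theta),
\qquad
\log\frac{\sinh z}{z}\le A+\frac{A^2}4 .
\]
\end{lemma}
\begin{proof}
The even function $\frac65\bigl(\cosh^2z-\frac{\sinh2z}{2z}\bigr)-(\sinh z-z)^2$
vanishes at $0$. Its coefficient of $z^{2n}/(2n)!$ is $4/5$ for $n=1$, and
\[
4n+4^n\,\frac{2n-11}{10(2n+1)}\qquad\text{for }n\ge2 .
\]
This exceeds $5$ for $n=2,3,4,5$ and is plainly positive afterwards. The first
inequality follows.

For the second, let $\chi=\log(\sinh z/z)-A$ and $t_n=z^2/(n\pi)^2$. Euler's product gives
$\chi=\sum_{n\ge1}\bigl(\log(1+t_n)-t_n/(1+t_n)\bigr)\ge0$. So, with $a=2A$,
\[
z\,\frac{da}{dz}=a+1-\frac{z^2}{\sinh^2z}\ge a+1-e^{-a},
\qquad\text{whence}\qquad
\frac{d\chi}{dA}\le\frac{a-1+e^{-a}}{a+1-e^{-a}}\le\frac a4 .
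\]
The last inequality is equivalent to $(4-3a+a^2)e^a\ge4+a$. It holds because
\[
(4-3a+a^2)\bigl(1+a+\tfrac12a^2+\tfrac16a^3\bigr)=4+a+\tfrac16(a^3+a^5).
\]
Integrating from $A=0$ gives $\chi\le A^2/4$.
\end{proof}

The next inequality is the one that lets us treat all noise levels at once.

\begin{lemma}\label{lem:key}
For all $\tau>0$ and $m\ge0$,
\[
h-h_0\le\tfrac34\,m\,\partial_mh+\tfrac14\,m^2h^2 .
\]
\end{lemma}
\begin{proof}
Fix $m>0$, let $A$ be as above, and put
\[
x=\half m\,\partial_m\log h\ge0,\qquad y=\half m^2h>0,\qquad
X=\half(3x+y),\qquad D=\frac{h_0}h-1+X .
\]
We show that $D>0$ for all $\tau$. A dot denotes $\tau\partial_\tau$, and we
define $\beta$ by $\dot A=m\partial_mA=2A(1-\beta)$. From~\eqref{eq:basic},
\begin{equation}\label{eq:xh}
x=A-\half m^2(1-h),\qquad h=\frac{y}{A-x+y},\qquad
\frac{\dot h}h=(2A+1)(1-h)-\tau^2 .
\end{equation}

\emph{Two preliminary bounds.} The average of $w$ over $[0,\tau]$ with weight $\cosh(mt)$ is
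$2A/m^2$. So by~\eqref{eq:avg}, $(1/h-1)m^2/(2A)$ is the average of
$(e^w-1)/w$ with weight $w\cosh(mt)$. The averaged function decreases with $t$, so
this average decreases with $m$. Taking its logarithmic derivative gives
\begin{equation}\label{eq:beta}
\beta\le x/(1-h).
\end{equation}
Next, integrate $\partial_m\log h=2A/m-m(1-h)$ from $0$ to $m$. The
monotonicity of $h$ and Lemma~\ref{lem:hyp} give
\begin{equation}\label{eq:logh}
\log\frac h{h_0}\le\log\frac{\sinh z}z-\half m^2(1-h)\le x+\frac{A^2}4 .
\end{equation}

\emph{Location of a zero.} As $\tau\to0$ we have $h,h_0\to1$ and
$D\to m^2/4>0$. It therefore suffices to show that $\dot D>0$ at every zero of
$D$, for then there can be no first zero. At a zero, $1-X=h_0/h$, so $0<X<1$.
By~\eqref{eq:logh} and $x\le\frac23X$,
\[
\frac{A^2}4\ge-\log(1-X)-\frac{2X}3\ge\frac X3+\frac{X^2}2+\frac{X^3}3
\ge\frac76X^2 .
\]
Writing $s=3x+y=2X$, we conclude that
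\begin{equation}\label{eq:zero}
s<2,\qquad A\ge1.08\,s,\qquad h<\half .
\end{equation}

\emph{The derivative at a zero.} We have $X=\frac32A-\frac34m^2+m^2h$ and
$2\dot A=z^2-2A(2A+1)$. Together with~\eqref{eq:xh}, these give
\[
\dot X=(3-4h)A(1-\beta)-2(2A+1)hx .
\]
Since $\dot h_0/h_0=1-h_0-\tau^2$, at a zero of $D$ we obtain
\[
\dot D=\dot X-(1-X)\bigl[2A(1-h)-hX\bigr].
\]
Discard the positive term $hX(1-X)$, and substitute
$2(1-h)X=3x(1-h)+h(A-x)$. This gives
\[
\dot D/A\ge1-2h-(3-4h)\beta+(3-8h)x+hA-2hx/A .
\]
By~\eqref{eq:beta} and $h<\frac12$, we have $(3-4h)\beta\le(3-h)x$. So
$\dot D/A\ge1-h(2+7x-A+2x/A)$. Multiplying by $A-x+y=y/h$ yields
\[
\frac{y\dot D}{hA}\ge\Bigl(A-x-y-\frac{2xy}A\Bigr)+y(A-7x).
\]
By~\eqref{eq:zero}, the first term on the right is at least
\[
1.08s-x-y-\frac{2xy}s=\frac{6.72x^2+0.48xy+0.08y^2}{s}\ge3.36x^2+0.24xy,
\]
and the second is at least $1.08y^2-3.76xy$. Their sum is at least
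$3.36x^2-3.52xy+1.08y^2$. This is positive, because
$3.52^2<4\cdot3.36\cdot1.08$.
\end{proof}

\subsection{Bounds on the curvature}\label{app:curv}
By symmetry we may assume that $m_1\ge m_j\ge0$ for all $j$. A subscript $j\ge1$
denotes evaluation at $m=m_j$. Put
\[
P=\prod\nolimits_jF_j,\qquad
\av{f}=\int_0^\infty f(\tau)\,\tau P(\tau)\,d\tau,\qquad
\rho_{-j}=\sum\nolimits_{k\ne j}\rho_k .
\]
We have $\Psi=\int_0^\infty\tau(1-P)\,d\tau$. Differentiating with the help
of~\eqref{eq:basic} gives
\begin{equation}\label{eq:derivs}
\gamma_j=\av{h_j},\qquad
\partial_j\partial_k\Psi=-m_jm_k\av{h_jh_k}\quad(j\ne k),\qquad
\partial_j^2\Psi=\gamma_j+d_j,
\end{equation}
where $d_j=\av{m_j\partial_mh_j-m_j^2h_j^2}$. Put $\gamma_0=\av{h_0}$ and
$\delta_j=1-h_0/h_j\in[0,1)$. Note that $\gamma_0\le\gamma_j\le\gamma_1$.

\begin{lemma}\label{lem:parts}
For every $j$,
\begin{gather}
d_j=\av{\rho_j\rho_{-j}(1-\theta_j)}\le d_1,\label{eq:d}\\
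\av{\rho_j\rho_{-j}\theta_j\delta_j}\ \le\ \gamma_j-\gamma_0\ \le\
\tfrac34d_j+\av{m_j^2h_j^2}.\label{eq:gamma}
\end{gather}
\end{lemma}
\begin{proof}
From~\eqref{eq:basic} one checks that
\begin{align*}
\tau m\,\partial_m(hF)&=-\partial_\tau\bigl[\tau\rho F(1-\theta)\bigr],\\
\tau F(h-h_0)&=-\partial_\tau\bigl[F(h-h_0)\bigr]+F(\rho-\rho_0)(1-h_0).
\end{align*}
Set $m=m_j$, multiply by $P/F_j$, and integrate by parts. The boundary terms
vanish, and $\partial_\tau(P/F_j)=\rho_{-j}P/F_j$. The first line gives the equality
in~\eqref{eq:d}. The second gives the lower bound in~\eqref{eq:gamma}, since its
last term is nonnegative and $h_j-h_0=\tau\rho_j\theta_j\delta_j$.

Next, $\theta_j\ge\theta_1$, and for $j\ne1$ we have
$\rho_1\rho_{-1}-\rho_j\rho_{-j}=(\rho_1-\rho_j)\sum_{k\ne1,j}\rho_k\ge0$. Hence
$d_j\le d_1$. The upper bound in~\eqref{eq:gamma} is Lemma~\ref{lem:key},
integrated.
\end{proof}

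\begin{proof}[Proof of Theorem~\ref{thm:curv}]
The distributional Hessian of the convex function $\half\max_jx_j^2$ dominates
its absolutely continuous part $\e_J\e_J^T$, where $J$ is the maximising index.
Hence $\nabla^2\Psi\succeq\diag(\Pr(J=j))\succ0$. Part~3 is immediate
from~\eqref{eq:derivs} and the strict monotonicity of $h$. For the rest, define
\[
\Theta=\gamma_1-\gamma_0+\tfrac6{25}d_1,\qquad\sigma=\tfrac1{100}d_1,
\]
and extend both to $\reals^K$ by symmetry. By~\eqref{eq:d}, $\sigma>0$ when
$\bm m\ne0$. By~\eqref{eq:derivs}, for every $\y$,
\begin{equation}\label{eq:quad}
\Psi''[\y]=\sum\nolimits_j(\gamma_j+d_j)y_j^2
+\Bigl\langle\sum\nolimits_j(h_jm_jy_j)^2
-\Bigl(\sum\nolimits_jh_jm_jy_j\Bigr)^2\Bigr\rangle .
\end{equation}

\emph{Part 1.} Since $\sum_jm_jy_j=0$, replacing each $h_j$ by $h_j-h_0$ can only
decrease the last term of~\eqref{eq:quad}. Now $(h_j-h_0)m_j=\rho_j\omega_j$,
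where $\omega_j=\delta_j\tanh z_j$. Apply~\eqref{eq:d} to every $j$, and the lower bound
in~\eqref{eq:gamma} to every $j\ne i$. We find
\[
\Psi''[\y]\ge\gamma_iy_i^2+\gamma_0(1-y_i^2)
+\sum_{j<k}\av{\rho_j\rho_k\,(b_jy_j^2+b_ky_k^2-2\omega_j\omega_ky_jy_k)},
\]
where $b_i=1-\theta_i$, and $b_j=1-\theta_j+\theta_j\delta_j$ for $j\ne i$.

For $j\ne i$ we have $b_j\ge\delta_j\ge\omega_j^2$. So the pairs that do not contain
$i$ contribute nonnegative terms. Since $\delta_j\le1-z_j/\sinh z_j$,
Lemma~\ref{lem:hyp} gives $\omega_j^2\le\frac65(1-\theta_j)$ for every $j$.
For a pair $\{i,k\}$, therefore,
\[
b_iy_i^2+b_ky_k^2-2\omega_i\omega_ky_iy_k
\ge\tfrac56\omega_i^2y_i^2-2\omega_i\omega_ky_iy_k+\omega_k^2y_k^2
\ge-\tfrac15\omega_k^2y_k^2\ge-\tfrac6{25}(1-\theta_k)y_k^2 .
\]
By~\eqref{eq:d}, these pairs contribute at least $-\frac6{25}d_1(1-y_i^2)$ in
total. Since $\gamma_i\le\gamma_1$, inequality~\eqref{eq:loss} follows.

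\emph{Part 2.} Here the maximal index is $1$, and we may assume that $\epsilon=1-v_1^2>0$. Let a bar
denote the average over $k\ge2$ with weights $v_k^2/\epsilon$. Apply~\eqref{eq:quad}
to $\y=\e_1-v_1\vv$, so that $y_1=\epsilon$ and $y_k=-v_1v_k$ for $k\ge2$. Then
\[
\sum_k\gamma_ky_k^2-\sum_{k\ge2}\gamma_kv_k^2=\epsilon^2(\gamma_1-\bar\gamma),
\qquad\sum_kd_ky_k^2\ge\epsilon^2d_1,\qquad
\sum_kh_km_ky_k=\epsilon m_1(h_1-\bar h).
\]
The integrand of the last term in~\eqref{eq:quad} is thus at least
\[
\epsilon^2m_1^2\bigl(h_1^2-(h_1-\bar h)^2\bigr)\ge\epsilon^2m_1^2h_1\bar h
\ge\epsilon^2\,\overline{m^2h^2}.
\]
By~\eqref{eq:gamma} and~\eqref{eq:d},
$\av{\overline{m^2h^2}}\ge\bar\gamma-\gamma_0-\frac34d_1$. So the left side
of~\eqref{eq:gain} is at least
$\epsilon^2(\gamma_1-\gamma_0+\frac14d_1)=\epsilon^2(\Theta+\sigma)$.
\end{proof}

\subsection{Convergence of the iteration}\label{app:conv}
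\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $L(\U)=H(\W\U)$, which is benign on $\St_{q,K}$. As a function on
$\reals^{q\times K}$, it is convex. It is also analytic near $\St_{q,K}$: by
Lemma~\ref{lem:rep} it is an integral, over bounded $\xi$, of Gaussian
expectations with nonsingular covariance $\U^T\U$. Its gradient is $2\bm G$, where
$\bm G=[\bm A_1\uu_1,\dots,\bm A_K\uu_K]$. Write $\U_+=\T(\U)$ for one population
step.

\emph{Ascent.} Let $J$ be the cluster of $\y=\W^T\x$. For unit vectors $\bm a$ and $\bm b$,
the Cauchy--Schwarz inequality gives
$\bm a^T\bm{Gb}=\E[(\bm a^T\y)(\uu_J^T\y)b_J]\le\lambda_1$. Hence $\bm Y=\U_+\bm P$
with $\lambda_1\bm I\preceq\bm P\preceq3\lambda_1\bm I$, and $\T$ is analytic. The
frame $\U_+$ maximises the trace inner product $\langle\bm Y,\cdot\rangle$ over
$\St_{q,K}$. By convexity,
\begin{equation}\label{eq:ascent}
L(\U_+)-L(\U)\ge2\langle\bm Y-2\lambda_1\U,\U_+-\U\rangle
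\ge2\lambda_1\|\U_+-\U\|_F^2 .
\end{equation}
The same argument applies to the sample version, where $2\bm G$ is a subgradient.
The matrices $\U$ and $\U\bm P$ are normal to $\St_{q,K}$ at $\U$, so
\begin{equation}\label{eq:grad}
\|\grad L(\U)\|_F\le6\lambda_1\|\U_+-\U\|_F .
\end{equation}

\emph{Every orbit converges.} Let $\Delta_t=\lim_sL(\U_s)-L(\U_t)$. We may assume that
$\Delta_t>0$ for all $t$. The \L ojasiewicz inequality for analytic functions \citep[see][]{ama},
together with compactness, gives $c>0$ and $\vartheta\in(0,1)$ such that
$\|\grad L(\U_t)\|_F\ge c\Delta_t^{1-\vartheta}$ for large $t$.
By~\eqref{eq:ascent} and~\eqref{eq:grad}, $\|\U_{t+1}-\U_t\|_F$ is then at most a
constant times $\Delta_t^\vartheta-\Delta_{t+1}^\vartheta$. So the orbit converges
to a fixed point, which is critical by~\eqref{eq:grad}.

\emph{Wrong limits are exceptional.} At a fixed point, differentiate
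$\U_+\bm P=\bm Y$ and pair the result with a tangent vector $\bm Z$:
\[
\langle\bm Z,\dot\U_+\bm P\rangle
=\half\nabla^2L[\bm Z,\dot\U]+2\lambda_1\langle\bm Z,\dot\U\rangle .
\]
The two sides define positive definite forms $\mathcal B_1$ and $\mathcal B_2$ on the
tangent space. We have $D\T=\mathcal B_1^{-1}\mathcal B_2$, while the Riemannian Hessian is
$2(\mathcal B_2-\mathcal B_1)$. Thus $D\T$ has positive eigenvalues. As $L$ is
benign, they are all less than $1$ at a maximiser, and one exceeds $1$ at any
other fixed point.

Each connected component of $\St_{q,K}$ contains a maximiser, which is fixed
by~\eqref{eq:ascent}. By analyticity, $D\T$ is therefore invertible off a null set,
and preimages of null sets under $\T$ are null.

The centre-stable manifold theorem~\citep[Theorem~III.7]{shub} applies at a fixed
point with invertible derivative and an eigenvalue exceeding $1$. It provides a neighbourhood such that
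the points whose orbits stay in it lie on a $C^1$ disc of positive codimension.
Countably many such neighbourhoods cover the non-maximal fixed points. An orbit
converging to one of these points eventually meets one of the discs, so its
starting point lies in a null set. Part~1 follows.

\emph{Samples.} As $\W\U$ ranges over $\St_{p,K}$, the clusters are defined by a
bounded number of quadratic inequalities. They therefore form a Vapnik--Chervonenkis
class. So, almost surely, their scatter matrices and the homogeneity converge
uniformly to the population values.

Fix such a sample path. Every subsequence has a further subsequence along which the sample
eigenbasis converges to an eigenbasis of $\bm S$. Along it, the sample step and the
sample objective converge uniformly to the corresponding $\T$ and $L$. For a fixed start and
fixed $t$, the sample iterate $\U_{n,t}$ therefore tends to $\U_t$. By ascent,
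\[
\liminf\nolimits_nL(\U_{n,t_n})\ge L(\U_t).
\]
For almost every start, the right side tends to $\max L$ as $t\to\infty$, so
$\U_{n,t_n}$ approaches the set of maximisers. The first subsequence was arbitrary, so
the output converges in probability over the start, for almost every sample
path. Dominated convergence gives part~2.
\end{proof}

\subsection{Two examples on the circle}\label{app:circle}
\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $\x$ have angle $\varphi$, and let the centroids have angles $(t\pm s)/2$ with
$0<s<\pi$. Then
\[
2H-1=\cos s\;\E\cos(2\varphi-t)+\sin s\;\E|\sin(2\varphi-t)| .
\]
Under $W_2(\e_1,\kappa)$, the angle $\psi=2\varphi$ has density
$f\propto e^{(\kappa/2)\cos\psi}$ on the circle. Put $a=\E\cos\psi$ and
$b(t)=\E|\sin(\psi-t)|$.

\emph{Part 1.} Take the axes to be $\e_1$ and $\e_2$, and put $\Delta=\pi_1-\pi_2\ge0.8$. Then
$2H-1=\Delta a\cos t\cos s+b(t)\sin s$. Its maximum over $s$ is attained at a
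single point and equals $R(t)^{1/2}$, where $R(t)=\Delta^2a^2\cos^2t+b(t)^2$.
The function $R$ is even, and $b''(0)=2f(0)+2f(\pi)-b(0)$. As $\kappa\to\infty$,
Laplace's method gives $a\to1$, $b(0)\to0$ and $2f(0)b(0)\to2/\pi$. Hence
\[
\half R''(0)\to2/\pi-\Delta^2<0 .
\]
So for large $\kappa$ there is a strict local maximum with $t=0$. Its value tends
to $\pi_1<1$, while the value at the true axes tends to $1$.

\emph{Part 2.} Let the axes have angles $\pm s_0/2$, with $0<s_0<\pi/2$. At $t=0$ we have
$2H-1=a\cos s_0\cos s+b(s_0)\sin s$. The derivative in $s$ at $s_0$ is
$\cos s_0\,(b(s_0)-a\sin s_0)$. This is positive, because
$b(s_0)>|\E\sin(\psi-s_0)|=a\sin s_0$.
\end{proof}
\end{document}
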